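# Limits of Loss-Based Cleaning: No Location M-Estimator Has Dimension-Free Bias under Bounded Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested distributionally robust optimization (DRO) and related methods discount a sample according to its loss, in the hope of removing outliers while keeping valid high-leverage points. We ask whether any choice of loss can accomplish this for mean estimation in $\mathbb R^d$. The clean covariance is at most the identity and an $\epsilon$ fraction of the data is contaminated, so the optimal bias is of order $\sqrt\epsilon$.

We prove that minimizing the expectation of any lower semicontinuous loss $\ell(x-\theta)$ has worst-case bias at least $c\min\{\epsilon^{1/2}d^{1/4},\epsilon^{3/8}d^{1/8}\}$. No convexity, smoothness or symmetry is assumed. For $\epsilon\le\min\{1/d,1/8\}$ the bound is attained by Huber's estimator, which clips by Euclidean distance.

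The result covers nested DRO with fixed outer multipliers and a transport multiplier optimized over at most $2^{\sqrt d}$ values. For nondecreasing radial losses and radial costs, we allow all multipliers to be optimized and determine the best bias for every $\epsilon\le1/8$. For small $\epsilon$ and large $d$, we show that an auxiliary parameter needs $\Omega(d)$ bits to restore the optimal rate, and that $O(d\log(d/\epsilon))$ bits suffice. Finally, no location M-estimator attains sub-Gaussian error at all confidence levels under finite covariance, even without contamination.

## 1. Introduction

Robust learning methods must decide which samples to trust. A long line of work, starting with Huber (1964), makes this decision through a loss function: each sample receives a score under the current model, and extreme scores are given little influence. Trimmed-loss training, tilted risk minimization and optimistic DRO all follow this pattern.

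Huang, Lei and Shi (2026) give a reason to prefer this pattern. Rules based on distance cannot tell valid high-leverage points from outliers, a failure that they call *geometric conflation*. Their nested DRO places a loss-based $\phi$-divergence cleaning layer outside a Wasserstein robustification layer in order to avoid it.

Whether loss-based cleaning really escapes conflation cannot be settled by a bad example for one loss, because the designer may choose another. The loss can be nonconvex, discontinuous, anisotropic, and tuned to the dimension and the contamination level. Its global minimizer may jump when the data change slightly, so influence functions do not control it.

We rule out all such losses at once for mean estimation under bounded covariance. In this problem valid distant points are allowed, and spectral methods already achieve dimension-free error.

### 1.1. Contributions

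Throughout, the clean covariance is at most $I$, the contamination fraction is $\epsilon\le1/2$, and ties between minimizers count against the estimator. We make three contributions.

(i) **A lower bound for every loss.** Every objective $\mathbb E\,\ell(X-\theta)$ with lower semicontinuous $\ell$ has bias at least $c\min\{\epsilon^{1/2}d^{1/4},\epsilon^{3/8}d^{1/8}\}$ (Theorem 3.2). For $\epsilon\le\min\{1/d,1/8\}$, no such loss improves on distance clipping by more than a constant (Proposition 3.3). The same construction excludes sub-Gaussian M-estimators for heavy-tailed data (Theorem 4.1).

(ii) **Consequences for nested DRO.** Theorem 3.2 applies with arbitrary translation-invariant costs, provided the outer multipliers are fixed and the transport multiplier ranges over at most $2^{\sqrt d}$ values. For nondecreasing radial losses and radial costs, we treat the full constrained problem. Its best bias is of order $\epsilon^{1/2}d^{1/4}+\epsilon\sqrt d$ for $d\ge2$ and $\epsilon\le1/8$ (Theorem 3.4).

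(iii) **The cost of removing the barrier.** Suppose the loss may depend on a jointly minimized auxiliary parameter. For $\epsilon\le1/200$ and large $d$, bias $O(\sqrt\epsilon)$ requires $\Omega(d)$ bits of this parameter and is achievable with $O(d\log(d/\epsilon))$ bits (Theorem 3.5).

### 1.2. Related Works

**Optimistic and Outlier-Robust DRO.** Loss-based cleaning underlies DORO (Zhai et al., 2021), tilted risk minimization (Li et al., 2021) and nested DRO. The guarantees of Zhai et al. are stated in terms of moments of the loss. These moments grow with $d$ in our problem, so there is no conflict. Nietert et al. (2023) and Li et al. (2025) combine Wasserstein robustness with explicit control of the data geometry.

**Limits of M-Estimators.** Classical theory shows that the gross-error sensitivity of a regular estimator at the Gaussian grows like $\sqrt d$ (Hampel et al., 1986; He & Simpson, 1993). That statement is infinitesimal in $\epsilon$ and requires differentiability. Dimension-dependent lower bounds are known for the geometric median (Lai et al., 2016) and for a class of convex M-estimators (Prasad et al., 2019). These are the closest results to Theorem 3.2 that we know. In regression, Yohai and Zamar (1993) use stochastic ordering of residuals to bound the bias of a whole class of estimators. Theorem 3.4 borrows that idea.

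**Dimension-Free Estimators.** Bias $O(\sqrt\epsilon)$ is attainable in polynomial time for small $\epsilon$ (Diakonikolas et al., 2017; Steinhardt et al., 2018), and sub-Gaussian error is attainable under finite covariance (Lugosi & Mendelson, 2019). Optimization formulations of the spectral methods act on sample weights and control an eigenvalue (see Oliveira et al., 2026). They are therefore outside our class.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mu_P$ for the mean of $P$. The letters $c,C$ denote positive universal constants.

### 2.1. Contamination and Worst-Case Bias

An *$\epsilon$-instance* is a pair $(P,H)$ of compactly supported distributions on $\mathbb R^d$ with $\operatorname{Cov}(P)\preceq I$. The learner observes $Q=(1-\epsilon)P+\epsilon H$. For an objective $V(\theta,Q)$, define

$$
\operatorname{Bias}_\epsilon(V)=\sup_{(P,H)}\ \sup_{\theta\in\arg\min V(\cdot,Q)}\|\theta-\mu_P\|,
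$$

with value $\infty$ if some instance has no minimizer. Counting every minimizer is necessary, since a constant loss with a suitable tie-breaking rule would represent any estimator. The bias is nondecreasing in $\epsilon$.

To prove $\operatorname{Bias}_\epsilon(V)\ge R$, it suffices to find an instance with

$$
\|\mu_P\|>R\qquad\text{and}\qquad V(0,Q)\le V(u,Q)\ \text{ whenever }\ \|u-\mu_P\|\le R. \tag{1}
$$

Indeed, if some minimizer lies within $R$ of $\mu_P$, then $0$ is also a minimizer.

### 2.2. Nested DRO for Location

Given a base loss $f$ and a transport cost $\kappa(x'-x)$, the objective of Huang et al. (2026) is

$$
N(\theta,Q)=\inf_{Q':\,D_\phi(Q'\|Q)\le\alpha}\ \ \sup_{Q'':\,W_\kappa(Q'',Q')\le\rho}\ \mathbb E_{Q''}f(X-\theta). \tag{2}
$$

Let $\psi_\lambda(y)=\sup_z\{f(y+z)-\lambda\kappa(z)\}$. Their dual formulation minimizes over $\lambda$, and maximizes over two outer multipliers $(\eta,\tau)$, the expectation of $\ell_\lambda(X-\theta)$, where

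$$
\ell_\lambda(y)=\lambda\rho+\tau-\eta\alpha-\eta\,\phi^*\!\left(\frac{\tau-\psi_\lambda(y)}{\eta}\right). \tag{3}
$$

Fixing $\eta>0$ and $\tau$ gives the penalized form of the cleaning layer. The function (3) is lower semicontinuous whenever $f$ is and $\phi^*$ is finite, as it is for the KL and $\chi^2$ divergences.

## 3. Limits of Loss-Based Cleaning

We first give the lower bound for arbitrary losses. We then compare it with distance clipping, treat the constrained problem (2), and show how the barrier can be removed.

### 3.1. A Lower Bound for Every Loss

**Definition 3.1.** A *loss-based objective with $b$ auxiliary bits* has the form

$$
V(\theta,Q)=\min_{\nu\in\mathcal N}\mathbb E_Q\,\ell_\nu(X-\theta),\qquad|\mathcal N|\le2^b,
$$

where each $\ell_\nu:\mathbb R^d\to(-\infty,\infty]$ is lower semicontinuous. The losses may depend on $d$ and $\epsilon$. The case $b=0$ is a *location M-estimator*.

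The class includes (3) with fixed $(\eta,\tau)$ and $\lambda$ on a finite grid. It also includes capped losses and, after an increasing transformation of the objective, tilted risks.

**Theorem 3.2** (Universal Bias Bound)**.** *For every $d\ge1$, every $\epsilon\in(0,1/2]$ and every loss-based objective $V$ with $b$ auxiliary bits,*

$$
\operatorname{Bias}_\epsilon(V)\ \ge\ c\,\sqrt{\frac{\epsilon d}{B}},\qquad B=\max\{d^{1/2},\ \epsilon^{1/4}d^{3/4},\ b\}.
$$

*The bound already holds on finitely supported instances. In particular, if $b\le\sqrt d$, then*

$$
\operatorname{Bias}_\epsilon(V)\ \ge\ c\min\{\epsilon^{1/2}d^{1/4},\ \epsilon^{3/8}d^{1/8}\}\ \ge\ c\,d^{1/8}\sqrt\epsilon .
$$

The proof is in Appendix A.

**Mechanism of Conflation.** Place $J$ distant points $x_1,\dots,x_J$, each of mass $\epsilon$, around a bulk at the origin, with $\sum_jx_j=0$. Whatever the loss, its minimizer $\theta$ satisfies $\langle\theta,x_j\rangle\ge0$ for some $j$, say $j=1$. Deleting $x_1$ moves the mean to about $-\epsilon x_1$, which is far from $\theta$.

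One such configuration proves nothing, because the other distant points violate the covariance bound. We therefore mix many configurations that share $x_1$, after translating each so that its minimizer is at $0$. The risk is linear in the distribution, so $0$ remains optimal. The points $x_2,\dots,x_J$ now spread over many directions and become valid high-leverage data, while $x_1$ remains an outlier.

**Handling Arbitrary Losses.** The translations could themselves destroy the covariance bound, and the minimizers could be arbitrarily far away. We minimize over a ball and then select a subfamily of configurations whose minimizers have small covariance and fit in a smaller ball. This selection accounts for the term $\epsilon^{1/4}d^{3/4}$ in $B$.

### 3.2. Comparison with Distance Clipping

Huber's loss with threshold $M$ equals $\|y\|^2/2$ for $\|y\|\le M$ and $M\|y\|-M^2/2$ otherwise. It weights samples by distance alone.

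**Proposition 3.3.** *Let $\epsilon\le1/8$ and $M=4\max\{\sqrt d,\ d^{1/4}/\sqrt\epsilon\}$. Huber's objective has bias at most $9\max\{\epsilon^{1/2}d^{1/4},\ \epsilon\sqrt d\}$.*

This is a standard clipping calculation (compare Catoni & Giulini, 2018), included in Appendix B. Together with Theorem 3.2, it gives

$$
\inf_V\operatorname{Bias}_\epsilon(V)\asymp\epsilon^{1/2}d^{1/4}\qquad\text{for }\epsilon\le\min\{1/d,1/8\},
$$

where the infimum is over loss-based objectives with at most $\sqrt d$ auxiliary bits.

### 3.3. Fully Constrained Nested DRO

Optimizing the outer multipliers makes (2) nonlinear in $Q$, so Theorem 3.2 no longer applies. Under radial symmetry, a separate argument gives a sharp answer.

Call $V$ *distance-monotone* if $V(\theta,Q)\le V(\theta',Q)$ whenever $\|X-\theta\|$ is stochastically at most $\|X-\theta'\|$ under $Q$.

**Theorem 3.4** (Radial Nested DRO)**.** *Let $d\ge2$ and $\epsilon\in(0,1/2]$. Every distance-monotone objective satisfies*

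$$
\operatorname{Bias}_\epsilon(V)\ \ge\ c\,\big(\epsilon^{1/2}d^{1/4}+\epsilon\sqrt d\big).
$$

*The objective (2) is distance-monotone for every $\phi$, $\alpha$ and $\rho$, provided $f(y)$ is a nondecreasing function of $\|y\|$ and $\kappa(z)$ depends only on $\|z\|$.*

The proof is in Appendix C. Huber's objective belongs to this class, so the order is sharp for $\epsilon\le1/8$. In this setting, no choice of divergence or radii improves on distance clipping by more than a constant.

### 3.4. The Role of Auxiliary Parameters

**Theorem 3.5** (Bits Needed for Optimal Bias)**.** *Let $\epsilon\le1/200$.*

*(i) Some loss-based objective with continuous losses and at most $3d\log_2(d/\epsilon)$ auxiliary bits has bias at most $200\sqrt\epsilon$.*

*(ii) If a loss-based objective has bias at most $A\sqrt\epsilon$ and $d>(A/c)^8$, then $b\ge c^2d/A^2$. Here $c$ is the constant of Theorem 3.2.*

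The proof is in Appendix D.

**Interpretation.** The construction in (i) uses its auxiliary parameter to record a sequence of directions in $\mathbb R^d$. We make no claim that it can be minimized efficiently. Part (ii) says that about one direction's worth of information is unavoidable. A scale parameter or transport multiplier stored to ordinary precision carries far less.

## 4. Heavy Tails without Contamination

For i.i.d. data with covariance $\Sigma$, Lugosi and Mendelson (2019) construct an estimator whose error is at most

$$
C\Big(\sqrt{\operatorname{tr}\Sigma/n}+\sqrt{\|\Sigma\|\log(1/\delta)/n}\Big) \tag{4}
$$

with probability $1-\delta$. Location M-estimators cannot match this guarantee.

**Theorem 4.1.** *Let $d$ be sufficiently large, let $n\ge d^6$ be a multiple of $d$, and put $\delta=\exp(-2n\log d/d)$. Let $V$ be a loss-based objective with at most $\sqrt d$ auxiliary bits, which may depend on $n$ and $\delta$. There is a distribution with covariance at most $2I$ for which the following holds with probability greater than $\delta$ over $n$ i.i.d. samples. The empirical objective either has no minimizer, or has a minimizer at distance at least $c\,d^{-1/4}$ from the mean.*

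The proof is in Appendix E. For these parameters, (4) is $O(\sqrt{\log d/d})$. The loss relative to the sub-Gaussian rate is therefore at least of order $d^{1/4}/\sqrt{\log d}$.

## 5. Conclusion

For mean estimation under bounded covariance, every location M-estimator conflates valid high-leverage points with outliers on some instance, at a cost polynomial in the dimension. The same holds for nested DRO in the two settings treated above.

The general lower bound is matched only for $\epsilon\le1/d$, and its optimal form for larger $\epsilon$ remains open. We also leave open non-radial nested DRO with optimized outer multipliers or with a transport multiplier of unlimited precision. Our results do not address the scalar-response regression and classification tasks in the experiments of Huang et al. (2026).

## A. Proof of Theorem 3.2

We begin with the selection lemma. It uses the mean-shift characterization of a kernel mode (Cheng, 1995). Trading entropy for small covariance is in the spirit of Eldan (2020).

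**Lemma A.1.** *There is a universal constant $K$ with the following property. Suppose $\sqrt d\le B\le d/4$. Let $\xi$ be a random vector in $\mathbb R^d$ with $\|\xi\|^2\le B$ under a probability measure $\mathbb G$, and let $E$ be an event with $\mathbb G(E)\ge e^{-3B}$. Then there is a probability measure $\mathbb H$ concentrated on $E$ such that, with $a=\mathbb E_{\mathbb H}\xi$,*

$$
\frac{d\mathbb H}{d\mathbb G}\le e^{KB},\qquad \operatorname{Cov}_{\mathbb H}(\xi)\preceq\tfrac14I,\qquad \|\xi-a\|\le\sqrt B-\frac{B^{3/2}}{4d}\quad\mathbb H\text{-a.s.}
$$

*Proof.* Put $h=B/\sqrt d$ and $r^2=B-h^2/2$. Then $1\le h^2\le B/4$ and $r\le\sqrt B-B^{3/2}/(4d)$.

*A smaller ball with substantial mass.* Let $v$ be uniform on the unit sphere and fix $y$ with $\|y\|^2=B$. If $\langle y,v\rangle\ge h$, the ball with center $hv$ and squared radius $B-h^2$ contains both $y$ and $0$. It therefore contains the segment between them.

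Write $v=g/\|g\|$ with $g$ standard Gaussian, in coordinates where $y$ is along the first axis. The event $\langle y,v\rangle\ge h$ holds whenever $g_1\ge2\sqrt B$ and $\sum_{i\ge2}g_i^2\le2d$. Since $B\ge1$, this has probability at least $e^{-K_0B}$ for a universal $K_0$.

Every value of $\xi$ lies on such a segment. By Fubini's theorem there is a point $a_0$ with

$$
\mathbb G\big(E\cap\{\|\xi-a_0\|^2\le B-h^2\}\big)\ge e^{-(K_0+3)B}.
$$

*The reweighting.* Define

$$
w(t)=\big(e^{-2t}-e^{-2r^2}\big)_+,\qquad k(t)=\int_t^\infty w(s)\,ds.
$$

The function $k$ is convex and continuously differentiable. It satisfies $k\le w\le1$ on $[0,\infty)$ and $k''\ge2w$ on $[0,r^2)$. Also,

$$
k(B-h^2)\ge e^{-2r^2}(h^2/2)^2\ge e^{-2B}/4.
$$

The function $Z(a)=\mathbb E_{\mathbb G}[\mathbf 1_E\,k(\|\xi-a\|^2)]$ is continuous and compactly supported. Let $a$ maximize it and write $t=\|\xi-a\|^2$. Let $\mathbb H$ have density proportional to $\mathbf 1_Ew(t)$. The normalizing constant is at least

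$$
Z(a)\ge Z(a_0)\ge\tfrac14e^{-(K_0+5)B},
$$

which gives the density bound. Under $\mathbb H$ we have $\|\xi-a\|\le r$.

*Mean and covariance.* For a unit vector $v$ and $z\in\mathbb R$, let $\Delta_z=z^2-2z\langle\xi-a,v\rangle$. Convexity of $k$ and the inequality $Z(a+zv)\le Z(a)$ give

$$
0\le\mathbb E_{\mathbb G}\big[\mathbf 1_E\{k(t+\Delta_z)-k(t)+w(t)\Delta_z\}\big]\le\mathbb E_{\mathbb G}[\mathbf 1_Ew(t)\Delta_z].
$$

Taking small $z$ of both signs shows that $\mathbb E_{\mathbb H}\xi=a$. The right side then equals $z^2\mathbb E_{\mathbb G}[\mathbf 1_Ew(t)]$.

The expression in braces is nonnegative. After division by $z^2$, its lower limit as $z\to0$ is at least $4w(t)\langle\xi-a,v\rangle^2$. Fatou's lemma yields $\mathbb E_{\mathbb H}\langle\xi-a,v\rangle^2\le1/4$. $\square$

We now prove the theorem.

**Step 1: Reductions.** The distribution $(1-\epsilon)\delta_0+\epsilon\delta_{e_1/\sqrt\epsilon}$ is a contamination of $\delta_0$. It is also itself a valid clean distribution, with mean $\sqrt\epsilon\,e_1$. Every objective therefore has bias at least $\sqrt\epsilon/2$.

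This proves the theorem when $B>d/4$ or when $d$ is below any fixed constant. Assume from now on that $d$ is large and $B\le d/4$. By decreasing $\epsilon$ by a factor of at most two, with $B$ unchanged, we may assume that $1/\epsilon$ is an integer.

Fix a universal $c_0\in(0,1/289]$ with $16c_0+8c_0(K+1)\le1/4$, and set

$$
J=\min\{1/\epsilon,\lfloor B\rfloor\},\qquad s^2=\frac{c_0}{\epsilon B},\qquad R=\frac{\epsilon s\sqrt d}{4}=\frac14\sqrt{\frac{c_0\epsilon d}{B}}.
$$

**Step 2: Balanced configurations.** Let $g_1,\dots,g_J$ be independent standard Gaussian vectors with average $\bar g$. Put $x_j=s(g_j-\bar g)$ and $\mathbf x=(x_1,\dots,x_J)$. Define

$$
F_{\mathbf x}(\theta,\nu)=(1-J\epsilon)\,\ell_\nu(-\theta)+\epsilon\sum_{j=1}^J\ell_\nu(x_j-\theta),
$$

omitting the first term if $J\epsilon=1$. Let $(\xi(\mathbf x),\nu(\mathbf x))$ minimize $F_{\mathbf x}$ over $\{\|\theta\|\le\sqrt B\}\times\mathcal N$. A jointly lower semicontinuous function minimized over a fixed compact set admits a Borel minimizer (Bertsekas & Shreve, 1978, Proposition 7.33), so we take this choice to be measurable.

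Since $\sum_jx_j=0$, some $j$ satisfies $\langle\xi(\mathbf x),x_j\rangle\ge0$. Since $2\le J\le d$ and $d$ is large, all norms $\|x_j\|$ lie in $[s\sqrt d/2,\,2s\sqrt d]$ with probability at least $1/2$.

Apply the pigeonhole principle to $j$ and $\nu(\mathbf x)$, and then condition on $x_j$. After relabeling $j$ as $1$, we obtain an element $\nu_*\in\mathcal N$ and a fixed vector $x_1$ with

$$
s\sqrt d/2\le\|x_1\|\le2s\sqrt d,
$$

such that the conditional law $\mathbb G$ of $\mathbf x$ given $x_1$ satisfies

$$
\mathbb G(E)\ge\frac1{2J|\mathcal N|}\ge e^{-3B},\qquad E=\{\nu(\mathbf x)=\nu_*,\ \langle\xi(\mathbf x),x_1\rangle\ge0\}.
$$

Let $\mathbb H$ and $a$ be given by Lemma A.1.

**Step 3: The instance.** Draw $\mathbf x\sim\mathbb H$. Given $\mathbf x$, let $Y$ equal each of $x_2,\dots,x_J$ with probability $\epsilon/(1-\epsilon)$, and let $Y=0$ otherwise. Define

$$
P=\operatorname{Law}(Y-\xi),\qquad H=\operatorname{Law}(x_1-\xi).
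$$

The conditional mean of $Y$ given $\mathbf x$ is the fixed vector $m=-\epsilon x_1/(1-\epsilon)$, which satisfies $2R\le\|m\|\le16R$. Thus $\mu_P=m-a$. Because $\langle a,x_1\rangle\ge0$,

$$
\|\mu_P\|\ge\|m\|\ge2R. \tag{5}
$$

**Step 4: The covariance bound.** Fix a unit vector $v$ and put

$$
p=\frac{(J-1)\epsilon}{1-\epsilon},\qquad S=\sum_{j\ge2}\Big\langle x_j+\frac{x_1}{J-1},\,v\Big\rangle^2.
$$

The average of $x_2,\dots,x_J$ is $-x_1/(J-1)$. Hence

$$
\operatorname{Var}\langle Y,v\rangle=p(1-p)\frac{\langle x_1,v\rangle^2}{(J-1)^2}+\frac{\epsilon}{1-\epsilon}\,\mathbb E_{\mathbb H}S. \tag{6}
$$

If $J=1/\epsilon$, the first term vanishes. Otherwise $J-1\ge B/2$, and the first term is at most

$$
\frac{4\epsilon\|x_1\|^2}{B}\le\frac{16c_0d}{B^2}\le16c_0.
$$

For $j\ge2$, the vector $x_j+x_1/(J-1)$ is $s$ times the deviation of $g_j$ from the average of $g_2,\dots,g_J$. These deviations are independent of $x_1$, so $S/s^2\sim\chi^2_{J-2}$ under $\mathbb G$. Jensen's inequality and the density bound give

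$$
\mathbb E_{\mathbb H}S\le4s^2\log\mathbb E_{\mathbb H}e^{S/(4s^2)}\le4s^2\log\big(e^{KB}2^{J/2}\big)\le4s^2(K+1)B.
$$

The second term of (6) is therefore at most $8c_0(K+1)$, and $\operatorname{Var}\langle Y,v\rangle\le1/4$. It follows that

$$
\operatorname{Var}\langle Y-\xi,v\rangle\le2\operatorname{Var}\langle Y,v\rangle+2\operatorname{Var}\langle\xi,v\rangle\le1.
$$

**Step 5: Finite support.** The mean of an integrable finite-dimensional random vector lies in the convex hull of its values on any set of probability one. Apply this fact and Carathéodory's theorem to the conditional first and second moments of $Y-\xi$ given $\mathbf x$.

We may thereby replace $\mathbb H$ by a distribution on at most $d+d(d+1)/2+1\le d^2$ configurations without changing $\mu_P$ or $\operatorname{Cov}(P)$. Each retained configuration lies in $E$ and satisfies the radius bound of Lemma A.1. The resulting pair $(P,H)$ is a finitely supported $\epsilon$-instance.

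**Step 6: Optimality of the origin.** Suppose $\|u-\mu_P\|\le R$. For every retained configuration,

$$
\|\xi+u\|\le\|\xi-a\|+\|u-\mu_P\|+\|m\|\le\sqrt B-\frac{B^{3/2}}{4d}+17R\le\sqrt B.
$$

The last inequality is equivalent to $17\sqrt{c_0}\,\epsilon^{1/2}d^{3/2}\le B^2$, which holds by the choices of $B$ and $c_0$. Thus $\xi+u$ was feasible in Step 2, and

$$
F_{\mathbf x}(\xi,\nu_*)\le F_{\mathbf x}(\xi+u,\nu)\qquad\text{for all }\nu\in\mathcal N. \tag{7}
$$

For $Q=(1-\epsilon)P+\epsilon H$, we have $\mathbb E_Q\ell_\nu(X-u)=\mathbb E_{\mathbb H}F_{\mathbf x}(\xi+u,\nu)$. Averaging (7) gives $V(0,Q)\le V(u,Q)$. Together with (5), this is (1), so the bias is at least $R$. $\square$

## B. Proof of Proposition 3.3

Put $D=3\sqrt d/M+2\epsilon M$. Then $D\le M/2$, and $D$ is at most the claimed bound. Fix a unit vector $v$, let $\theta=\mu_P+Dv$, and write $w=\min\{1,M/\|X-\theta\|\}$. Markov's inequality gives

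$$
P(w<1)\le P(\|X-\mu_P\|>M/2)\le4d/M^2\le1/4.
$$

Hence $\mathbb E_Pw\ge3/4$. By Cauchy–Schwarz,

$$
\big|\mathbb E_P[w\langle X-\mu_P,v\rangle]\big|=\big|\mathbb E_P[(1-w)\langle X-\mu_P,v\rangle]\big|\le2\sqrt d/M.
$$

The derivative of the objective at $\theta$ in direction $v$ is therefore

$$
\mathbb E_Q[w\langle\theta-X,v\rangle]\ge(1-\epsilon)\Big(\frac{3D}4-\frac{2\sqrt d}M\Big)-\epsilon M>0.
$$

By convexity, minimizers exist and all lie within $D$ of $\mu_P$. $\square$

## C. Proof of Theorem 3.4

**Step 1: The instance.** Set

$$
\pi=\min\Big\{1-\epsilon,\ \frac{\epsilon\sqrt{d-1}}{40}\Big\},\qquad L^2=\frac{d-1}{8\pi},\qquad\beta=\frac{\epsilon L}{40\pi}\le L.
$$

Let $Q$ consist of three parts:

- a clean bulk of mass $1-\epsilon-\pi$ at the origin;
- a clean cloud of mass $\pi$, distributed as $Y=-\beta e_1\pm re_k$, where the sign, $r\in[L,2L]$ and $k\in\{2,\dots,d\}$ are independent and uniform;
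- outliers of mass $\epsilon$, uniform on the segment from $0$ to $4Le_1$.

Write $p=\pi/(1-\epsilon)\le2\pi$. The clean covariance is diagonal, and its last $d-1$ entries are at most $4pL^2/(d-1)\le1$. Its first entry is $p(1-p)\beta^2$. This is zero if $\pi=1-\epsilon$ and at most $1/4$ otherwise.

The clean mean is $-Me_1$, where

$$
M=\frac{\epsilon L}{40(1-\epsilon)}\le\frac L{40}.
$$

Since $\pi\le\min\{1,\epsilon\sqrt d\}$, we have $M\ge c(\epsilon^{1/2}d^{1/4}+\epsilon\sqrt d)$.

**Step 2: Stochastic ordering.** Let $\|u+Me_1\|\le M/2$, so that $u_1\le-M/2$ and $\|u\|\le3M/2$. We compare the masses of the balls of radius $t$ around $u$ and around $0$.

Neither the bulk nor the outliers contribute more to the ball around $u$. Every outlier is farther from $u$ than from $0$ by at least $M/2$. For $t\in[M/2,4L]$, the outliers therefore contribute at least $\epsilon M/(8L)$ less.

For the cloud, convexity of the norm gives

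$$
\|Y-u\|\ge\|Y\|-\beta\|u\|/L-|u_k|.
$$

The variable $\|Y\|$ is independent of $k$, lies in $[L,\sqrt5L]$, and has density at most $\sqrt2/L$. The cloud's extra contribution to the ball around $u$ is thus at most

$$
\pi\cdot\frac{\sqrt2}{L}\cdot\frac{3M}2\Big(\frac\beta L+\frac1{\sqrt{d-1}}\Big)\le\frac{3\sqrt2}{40}\cdot\frac{\epsilon M}{L}<\frac{\epsilon M}{8L}.
$$

This extra contribution can be positive only for $t\in[L-3M/2,\sqrt5L]\subset[M/2,4L]$. Consequently $\|X\|$ is stochastically at most $\|X-u\|$, and (1) holds with $R=M/2$.

**Step 3: Nested DRO is distance-monotone.** For a displacement of given length, moving radially outward maximizes the loss. The inner value in (2) therefore depends only on the law of $\|X-\theta\|$ under $Q'$. It is nondecreasing in that law, because under a monotone coupling the same displacement lengths can be reused at the same cost.

Suppose $\|X-\theta\|$ is stochastically at most $\|X-\theta'\|$ under $Q$. A monotone coupling gives a $Q$-preserving Markov kernel $T$ that sends $x$ to points $\tilde x$ with $\|\tilde x-\theta\|\le\|x-\theta'\|$. On the exceptional null set, let $T$ translate by $\theta-\theta'$.

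If $Q'$ is feasible for the outer layer, then so is $Q'T$, by the data-processing inequality. The inner value of $Q'T$ at $\theta$ is at most that of $Q'$ at $\theta'$. Hence $N(\theta,Q)\le N(\theta',Q)$. $\square$

## D. Proof of Theorem 3.5

For (ii), Theorem 3.2 gives $B\ge c^2d/A^2>d^{3/4}$, which forces $B=b$.

For (i), we encode a sequence of descent steps in one loss. Robust comparison of loss differences and descent toward the mean are ideas from Lugosi and Mendelson (2019) and Cherapanamjeri et al. (2019).

**Step 1: Construction.** Put $D_j=6\sqrt d\,2^{-j}$. Let $k\ge0$ be the smallest integer with $D_k<200\sqrt\epsilon$. Then $D_j\ge100\sqrt\epsilon$ for $1\le j\le k$, and $k\le\frac12\log_2(d/\epsilon)$.

Let $W_j$ be a $(D_j/4)$-net of the ball of radius $2D_j$, with $|W_j|\le17^d$. The auxiliary parameter is $\nu=(w_1,\dots,w_k)\in\prod_jW_j$, which takes at most $3d\log_2(d/\epsilon)$ bits. Set $\theta_k=\theta$ and $\theta_{j-1}=\theta_j-w_j$.

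Let $T_j=12D_j^2+4D_j/\sqrt\epsilon$, and let $\operatorname{clip}_T$ denote projection onto $[-T,T]$. Define

$$
\ell_\nu(x-\theta)=\|x-\theta_0\|+\sum_{j=1}^k\gamma_j\operatorname{clip}_{T_j}\big(\|x-\theta_j\|^2-\|x-\theta_{j-1}\|^2\big).
$$

Choose $\gamma_j>0$ decreasing fast enough that

$$
\sum_{i\ge1}2\gamma_iT_i<1,\qquad\sum_{i>j}2\gamma_iT_i<\gamma_jD_j^2/4\quad(1\le j\le k).
$$

The risk is continuous and coercive, so joint minimizers exist. We show by induction that each of them satisfies $\|\theta_j-\mu_P\|\le D_j$. Note that $(\theta_0,w_1,\dots,w_k)$ can be varied freely.

**Step 2: The first level.** Suppose $D=\|\theta_0-\mu_P\|>6\sqrt d$. Replacing $\theta_0$ by $\mu_P$ lowers the expectation of the first term by at least

$$
(1-\epsilon)(D-2\sqrt d)-\epsilon D\ge1.
$$

The other terms change by less than $1$, which contradicts minimality.

**Step 3: Later levels.** Suppose $\|\theta_{j-1}-\mu_P\|\le2D_j$. For any $w_j\in W_j$, the argument of the $j$-th clip has clean mean

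$$
\Delta=\|\theta_j-\mu_P\|^2-\|\theta_{j-1}-\mu_P\|^2,\qquad|\Delta|\le12D_j^2,
$$

and clean variance at most $16D_j^2$. Clipping changes its mean by at most $16D_j^2/(T_j-12D_j^2)=4D_j\sqrt\epsilon$. Contamination changes the clipped mean by at most $2\epsilon T_j$. The total error is at most

$$
24\epsilon D_j^2+12D_j\sqrt\epsilon\le D_j^2/4.
$$

Some $w_j\in W_j$ gives $\|\theta_j-\mu_P\|\le D_j/4$. If the minimizer had $\|\theta_j-\mu_P\|>D_j$, switching to that $w_j$ would lower the $j$-th term by at least $\frac7{16}\gamma_jD_j^2$. Earlier terms would be unchanged, and later terms could not compensate. This completes the induction, and $\|\theta-\mu_P\|\le D_k<200\sqrt\epsilon$. $\square$

## E. Proof of Theorem 4.1

**Step 1: A heavy-tailed distribution.** Run Appendix A with $\epsilon=1/d$. Then $B=\sqrt d$ and $R=\frac14\sqrt{c_0}\,d^{-1/4}$. We obtain at most $d^2$ translated configurations, with weights $h_i>0$. Each configuration is uniform on $d$ points counted with multiplicity, one of which is its outlier.

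Let $P'=(1-d^{-2})P+d^{-2}H$. For large $d$, every outlier is within $\|x_1\|+\|m\|+\sqrt B\le d^{3/4}$ of $\mu_P$. Hence

$$
\operatorname{Cov}(P')\preceq2I,\qquad\|\mu_{P'}-\mu_P\|\le d^{-5/4}\le R/2.
$$

**Step 2: A bad sample.** Round every weight except the largest down to a multiple of $d/n$, and give the remainder to the largest. Since the largest weight is at least $d^{-2}$ and $n\ge d^6$, the new weights satisfy $\hat h_i\le(1+1/d)h_i$.

The mixture $\hat Q$ of the configurations with weights $\hat h_i$ is an empirical distribution of $n$ points. Inequality (7) holds for each configuration separately, so (1) holds for $\hat Q$ with the same $\mu_P$. Thus $V(\cdot,\hat Q)$ either has no minimizer or has one at distance more than $R/2$ from $\mu_{P'}$.

**Step 3: Its probability.** Label each point by its configuration and its position within it. This gives an alphabet of at most $d^3$ symbols. In configuration $i$, the distribution $P'$ gives mass $h_i/d^2$ to the outlier and at least $h_i/d$ to each other symbol. On this alphabet,

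$$
\mathrm{KL}(\hat Q\|P')\le\frac{1+\log d}{d}.
$$

On an alphabet of size $a$, a type $\hat Q$ has probability at least $(n+1)^{-a}e^{-n\mathrm{KL}(\hat Q\|P')}$ (Cover & Thomas, 2006, Theorem 11.1.4). For large $d$ and $n\ge d^6$, we have $d^3\log(n+1)\le n/d$. The empirical distribution therefore equals $\hat Q$ with probability at least

$$
\exp\Big(-\frac{n(2+\log d)}d\Big)>\delta. \qquad\square
$$
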